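# Regional Start Times in Flow-Based Editing: A Reach Law with a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

An inversion-free editor can start different tokens at different noise levels. Jiang et al. proved that a later start cannot raise the probability of a structural edit, and that this probability tends to the target weight $\pi$ of the new structure as the start approaches pure noise. Their result needs one start time for all tokens, two Gaussian components, continuous time, and a random source. We extend it to regional start times and arbitrary components. If the region that starts first carries a share $\rho$ of the squared editing direction, then $\pi$ is replaced by
$$1-(1-\pi)^{(2\rho-1)_+},$$
up to dimension-free error terms that are small for well-separated structures. The edit is therefore lost once the region carries at most half of the signal. For isotropic Gaussian components, we prove failure below one half for the finite-step editor on every grid. We also characterize the densities for which the output is monotone in every start time, for every source, seed, and grid. This gives monotonicity for FlowEdit in the Gaussian model. With correlated tokens, however, delaying a token can raise the success probability above $\pi$.

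## 1 Introduction

A structural edit must change part of an image and leave the rest intact. UltraEdit [1] starts a selected region from pure noise and starts the remaining tokens later. Its main theoretical result [1, Prop. 1] concerns a simpler editor, in which all tokens start together. The accompanying regional result [1, Cor. 1] assumes that both the source and the target law factor across the boundary of the region. In the Gaussian mixture model of [1], this forces the whole structural change to lie on one side of that boundary.

A selected region will often miss part of the change. We therefore ask: *How likely is a structural edit when only some of the tokens involved are allowed to start early?*

The waiting tokens keep supplying evidence for the old structure. We quantify this effect and obtain three main results.

- **Theorem 1** gives a reach law for arbitrary components and adaptively growing regions. It contains [1, Prop. 1] as the case of a common start. Corollary 1 makes the law explicit for correlated and non-Gaussian tokens.
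- **Theorem 2** proves failure below one half for the finite-step editor in the isotropic Gaussian model, with either reference path and either update rule.
- **Theorem 3** strengthens monotonicity on average to monotonicity for each source and seed, under conditions that we show are also necessary.

Two further propositions treat guidance and show that per-token monotonicity can fail.

## 2 Related Work

FlowEdit [2] uses fresh reference noise. CycleDiffusion [3] and Sync-SDE [4] share a stochastic path between the source and the target. DiffEdit [5] and Differential Diffusion [6] restrict or schedule the edit spatially. Holding some coordinates at a noised reference is known to bias conditional sampling [7]. Theorem 1 measures an effect of this kind on a mixture weight.

Class changes after noising and denoising, as in SDEdit [8], have been studied through speciation [9] and critical windows [10, 11]. For compactly supported laws, Bozorgnia [12] proves that the reverse SDE ends in the Bayesian posterior and deduces monotonicity from Jensen's inequality. These works use one start time. Our common-start statements follow the arguments of [1, 12], and the new content concerns unequal starts and individual trajectories.

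We work in the coordinates of stochastic localization [13, 14], where the shared-noise coupling is that of [15]. Li and Jiao [16] apply Itô's formula to class probabilities under general laws. Wu et al. [17] use scalar comparison for guided Gaussian mixtures. We use both ideas, together with the classical scale function of a scalar diffusion. Theorem 3 rests on total positivity [18] and on monotone coupling in the style of Holley [19]. To our knowledge, the regional reach law, its threshold, and the characterization in Theorem 3 are new.

## 3 Preliminaries

**Model.** Noisy latents are $z_t=(1-t)x+t\varepsilon$, with $x\in\mathbb R^d$ and $\varepsilon\sim\mathcal N(0,I)$. For a clean law $p_c$, write $p_{c,t}$ for the density of $z_t$. All clean estimates $\hat x_c(z,t)=\mathbb E_{p_c}[x\mid z_t=z]$ are exact. As in [1], let
$$p_{\rm tar}=(1-\pi)p_{\rm src}+\pi p_{\rm new},\qquad 0<\pi<1,\qquad \ell=\log\frac{\pi}{1-\pi}.$$
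A latent $x$ has the new label with probability $q(x)=\pi\,\frac{dp_{\rm new}}{dp_{\rm tar}}(x)$. The *reach* is $P_{\rm reach}=\mathbb E\,q(X^{\rm tar})$, where $X^{\rm tar}$ is the edit of $X^{\rm src}\sim p_{\rm src}$.

The *Gaussian model* of [1] has $p_{\rm src}=\mathcal N(m_{\rm old},\Sigma)$ and $p_{\rm new}=\mathcal N(m_{\rm old}+m,\Sigma)$, with $\Sigma\succ0$ and $m\ne0$. We write $\mathrm{sig}$ for the logistic function and $s(t)=(1-t)^2/t^2$ for the signal-to-noise ratio.

**Finite-step editor.** Fix a grid $1\ge t_0>\dots>t_N=0$ and put $s_k=s(t_k)$, with $s_N=\infty$. The reference states are $Z_k=(1-t_k)X^{\rm src}+t_k\varepsilon_k$. Each coordinate of $\varepsilon_k$ is either drawn afresh or read from the forward path defined below.

Write the displacement of [1] as $D_{t_k}=(1-t_k)E_k$. The editor, without source anchoring, then becomes
$$
\begin{aligned}
\Delta_k&=\hat x_{\rm tar}\big(Z_k+(1-t_k)E_k,\,t_k\big)-\hat x_{\rm src}(Z_k,t_k),\\
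E_{k+1}&=(1-\theta_k)\odot E_k+\theta_k\odot\Delta_k,\qquad E_0=0,\qquad X^{\rm tar}=X^{\rm src}+E_N.
\end{aligned}\tag{1}
$$
Coordinate $i$ has a start time $\tau_i\in[0,1]$, and $\theta_{k,i}=0$ while $t_k>\tau_i$. Afterwards $\theta_{k,i}=1-s_k/s_{k+1}$ for a posterior step, and $\theta_{k,i}=1-\sqrt{s_k/s_{k+1}}$ for an Euler step. Fresh noise with Euler steps everywhere is FlowEdit.

**Continuous-time editor.** Rescale states by $y=(1-t)z/t^2$ and use $s$ as time. The forward path becomes $Y^{\rm src}_s=sX^{\rm src}+W_s$, where $W$ is a Brownian motion independent of $X^{\rm src}$. Let $(\mathcal F_s)$ be the filtration of $Y^{\rm src}$. The clean estimates become
$$M^c_s=\nabla\log F^c_s,\qquad F^c_s(y)=\int e^{\langle y,x\rangle-s\|x\|^2/2}\,p_c(dx).$$

The region starts at $\tau_{\rm in}$ and all remaining tokens start at $\tau_{\rm out}$, where $0<\tau_{\rm out}\le\tau_{\rm in}<1$. Let $s_{\rm in}\le s_{\rm out}$ be the corresponding values of $s$. Let $A_s$ project onto the active coordinates, so that $A_s=I$ for $s\ge s_{\rm out}$. Before then, the region may grow at finitely many deterministic times, in any $\mathcal F$-adapted way.

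In the variable $U=sE$, the posterior step in (1) is Euler's method for
$$
\frac{dU_s}{ds}=A_s\big(M^{\rm tar}_s(Y^{\rm tar}_s)-M^{\rm src}_s(Y^{\rm src}_s)\big),\qquad Y^{\rm tar}=Y^{\rm src}+U,\qquad U_{s_{\rm in}}=0.\tag{2}
$$
The output is $X^{\rm tar}=\lim_{s\to\infty}Y^{\rm tar}_s/s$. In the Gaussian model these equations extend to $s_{\rm in}=0$, which is a start from pure noise.

## 4 Analyzing Regional Editing

> **Question:** What does it cost to keep part of a structure waiting, and when is an earlier start always better?

### 4.1 The Reach Law

**Separating active from waiting tokens.** Along the target copy, define
$$L_s=\ell+\log\frac{F^{\rm new}_s}{F^{\rm src}_s}(Y^{\rm tar}_s),\qquad q_s=\mathrm{sig}(L_s),\qquad \delta_s=(M^{\rm new}_s-M^{\rm src}_s)(Y^{\rm tar}_s).$$
Here $q_s$ is the current posterior probability of the new label. The two prompts give estimates at $Y^{\rm tar}_s$ that differ by $q_s\delta_s$, the *editing direction*. When $\delta_s\neq0$, define the *share* and the *cross-talk* by
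$$
\rho_s=\frac{\|A_s\delta_s\|^2}{\|\delta_s\|^2},\qquad
\chi_s=\frac{\big\langle\delta_s,\,(I-A_s)\big(M^{\rm src}_s(Y^{\rm src}_s)-M^{\rm src}_s(Y^{\rm tar}_s)\big)\big\rangle}{\|\delta_s\|^2}.
$$
The cross-talk vanishes if the tokens are independent under $p_{\rm src}$, because $U_s$ is zero on waiting tokens.

**Lemma 1 (Log-odds dynamics).** *For arbitrary laws and every continuous reference path, (2) has a unique solution on $[s_{\rm in},\infty)$. If $X^{\rm src}\sim p_{\rm src}$, there is an $\mathcal F$-Brownian motion $B$ such that*
$$dL_s=\big(\rho_sq_s-\tfrac12+\chi_s\big)\|\delta_s\|^2\,ds+\langle\delta_s,dB_s\rangle,\tag{3}$$
*where the drift is zero when $\delta_s=0$.*

The proof is in Supp. A. Equation (3) shows where the threshold comes from. Without cross-talk, a share of at most one half gives a negative drift, however confident the target copy is.

**How the share affects structural editing.** For $\rho\in[0,1]$, define
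$$\Psi_\rho(\tau)=\mathbb E_{z\sim p_{{\rm src},\tau}}\Big[1-\big(1-p_{\rm tar}(\text{new}\mid z_\tau=z)\big)^{(2\rho-1)_+}\Big].$$
Below, $C_\pi$ denotes an absolute constant times $1+\log\frac1{1-\pi}$.

**Theorem 1 (Effect of regional start times).** *Let $p_{\rm src}\ne p_{\rm new}$ be arbitrary probability laws on $\mathbb R^d$, and run (2) with $X^{\rm src}\sim p_{\rm src}$.*

*(i) The output exists almost surely. Given $\mathcal F_{s_{\rm out}}$, it follows the target posterior at the state $Y^{\rm tar}_{s_{\rm out}}$. In particular, a common start $\tau$ gives $P_{\rm reach}=\Psi_1(\tau)$.*

*(ii) Fix $0\le\rho_-\le\rho_+\le1$, $0\le\epsilon\le\frac14$, and $\lambda\ge2$. Let $G$ be the event on which both of the following hold:*

- *$\rho_s\in[\rho_-,\rho_+]$ and $|\chi_s|\le\epsilon$ for all $s\in[s_{\rm in},s_{\rm out})$ with $\delta_s\ne0$;*
- *$\int_{s_{\rm in}}^{s_{\rm out}}\|\delta_s\|^2ds\ge\lambda$.*

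*Then*
$$\Psi_{\rho_-}(\tau_{\rm in})-\mathcal E\le P_{\rm reach}\le\Psi_{\rho_+}(\tau_{\rm in})+\mathcal E,\qquad \mathcal E=C_\pi\Big(\epsilon+\sqrt{\tfrac{\log\lambda}{\lambda}}\Big)+\mathbb P(G^c).$$

*(iii) For $\rho\le\frac12$, $\Psi_\rho\equiv0$. For $\rho>\frac12$, $\Psi_\rho(\tau)$ is strictly increasing in $\tau$ and tends to $1-(1-\pi)^{2\rho-1}$ as $\tau\uparrow1$.*

Parts (i) and (iii) recover [1, Prop. 1] without its Gaussian, moment, and well-posedness assumptions. Part (ii) is the regional law. In the following cases its parameters can be read directly from the model.

**Corollary 1 (Correlated tokens).** *Fix a region with projector $A$ and a vector $m\neq0$. Assume one of the following.*

*(a) $p_{\rm new}$ is the translate of $p_{\rm src}$ by $m$, and $\mathrm{Cov}_{\rm src}(x\mid z_t=z)\preceq\sigma^2I$ for all $z$ and all $t\in[\tau_{\rm out},\tau_{\rm in}]$. Put $\kappa=\sigma^2s_{\rm out}$.*

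*(b) $p_{\rm src}$ and $p_{\rm new}$ are supported in balls of radius $r$ centred at $m_{\rm old}$ and $m_{\rm old}+m$. Put $\kappa=2r/\|m\|$.*

*Let $\rho=\|Am\|^2/\|m\|^2$, and suppose $\lambda=(s_{\rm out}-s_{\rm in})\|m\|^2\ge4$. Then*
$$\big|P_{\rm reach}-\Psi_\rho(\tau_{\rm in})\big|\le C_\pi\Big(\kappa+\sqrt{\tfrac{\log\lambda}{\lambda}}\Big).$$

Both proofs are in Supp. B. Case (a) contains the whole Gaussian model, with $\sigma^2=\|\Sigma\|_{\rm op}$. By the Brascamp–Lieb variance inequality [20], it also contains every $\sigma^{-2}$-strongly log-concave source. The error is small when $s_{\rm in}\le s_{\rm out}/2$ and $\|m\|^{-2}\ll s_{\rm out}\ll\sigma^{-2}$.

In the Gaussian model with $\Sigma=\sigma^2I$, the share is constant and the cross-talk is zero. Theorem 1 then applies with $\epsilon=0$ for every $\tau_{\rm out}$.

For example, take $\pi=0.9$. Shares of $1$, $0.75$, $0.6$, and $0.5$ give limiting reaches of about $0.90$, $0.68$, $0.37$, and $0$.

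**Does the threshold survive finite steps and fresh noise?** UltraEdit uses few steps, with fresh noise and Euler updates outside its region. The next result covers these choices.

**Theorem 2 (Finite-step threshold).** *Consider the Gaussian model with $\Sigma=\sigma^2I$. Run (1) on any grid, with any deterministic assignment of start times, reference types, and update rules. Suppose the coordinates with $\tau_i>\tau_{\rm out}$ carry a share $\rho\le\frac12-\gamma$ of $\|m\|^2$, where $\gamma>0$. If*
$$\lambda_{\rm out}:=\frac{s_{\rm out}\|m\|^2}{1+\sigma^2s_{\rm out}}\ge\frac{8}{\gamma^2},$$
*then*
$$P_{\rm reach}\le\Big(1+\frac2\gamma\Big)\exp\Big(\frac{\gamma\ell}2-\frac{\gamma^2\lambda_{\rm out}}8\Big).$$
*The constant $\frac12$ is sharp. Fix $\sigma$ and a grid with $t_0=1$, and let the coordinates that start at $1$ carry a fixed share $\rho$. If $\pi\rho>\frac12$, then $P_{\rm reach}\to1$ as $\|m\|\to\infty$.*

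The proof is in Supp. C.

### 4.2 Monotonicity for Every Source

**When is an earlier start always better?** The conclusion of [1, Prop. 1] averages over the source, whereas a user edits one image. We now fix the source, the reference states, and the update rules in (1). We write $X^{\rm tar}(\tau)$ for the output under the start times $\tau\in[0,1]^d$.

Vectors are ordered coordinatewise. A density $p$ is $\mathrm{MTP}_2$ if $p(x\vee x')\,p(x\wedge x')\ge p(x)\,p(x')$ for all $x,x'$.

**Theorem 3 (Pathwise effect of start times).** *Let $p_{\rm src}$ and $p_{\rm tar}$ be positive continuous densities with finite means.*

*(i) Suppose $p_{\rm tar}$ is $\mathrm{MTP}_2$ and $p_{\rm tar}/p_{\rm src}$ is nondecreasing. Then for every source, grid, sequence of reference states, and assignment of update rules,*
$$\tau\le\tau'\quad\Longrightarrow\quad X^{\rm tar}(\tau)\le X^{\rm tar}(\tau').\tag{4}$$
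*In the mixture model, $q(X^{\rm tar}(\tau))$ is then nondecreasing in every $\tau_i$.*

*(ii) Conversely, suppose $p_{\rm tar}/p_{\rm src}$ depends on every coordinate. If (4) holds under one of the two update rules for all grids and reference states, then $p_{\rm tar}$ is $\mathrm{MTP}_2$ and $p_{\rm tar}/p_{\rm src}$ is nondecreasing.*

**Corollary 2 (Gaussian model).** *Let $\Sigma\succ0$ be arbitrary, and let all coordinates share one start time and one update rule. Then $q(X^{\rm tar})$ is nondecreasing in the start time for every source, seed, and grid. This includes FlowEdit. If $\Sigma$ is diagonal, the same holds for each coordinate's start time and for mixed update rules.*

**Guidance.** The analysis in [1] excludes guidance. Let the unconditional law be $p_\varnothing=(1-\pi_\varnothing)p_{\rm src}+\pi_\varnothing p_{\rm new}$, with $0\le\pi_\varnothing\le\pi$. Guidance replaces $M^c$ in (2) by $M^c+(w_c-1)(M^c-M^\varnothing)$.

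**Proposition 1 (Guided editing).** *In the Gaussian model, take a common start $\tau$ and any $w_{\rm src},w_{\rm tar}\ge1$. For every source, almost surely, $q(X^{\rm tar})$ is strictly increasing in $\tau$.*

**Can a later start help?** With unequal starts and correlated tokens, monotonicity can fail even on average.

**Proposition 2 (A delay can raise the reach).** *In the Gaussian model, let $\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$ and $m=(1,h/8)$. Starting both coordinates of (2) from pure noise gives $P_{\rm reach}=\pi$. Delaying the second until $s=h$ gives*
$$P_{\rm reach}=\pi+\tfrac1{64}\pi^2(1-\pi)h^3+O(h^{7/2})\qquad(h\downarrow0).$$

The proofs for this subsection are in Supp. D.

> **Takeaways:**
> - For well-separated structures, the early region must carry more than half of the squared editing direction.
> - Above one half, the limiting failure probability in continuous time is $(1-\pi)^{2\rho-1}$.
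> - Monotonicity in every start time, for every source, corresponds to total positivity and a monotone likelihood ratio.

## 5 Conclusion and Limitations

We extended the start-time result of [1] to regional schedules and to individual trajectories. All results assume exact models and omit source anchoring. In Theorem 1, waiting tokens follow the forward path, and the region depends on the source only through its noisy history. Theorem 2 allows fresh noise, but needs isotropic Gaussian components and deterministic schedules. We do not obtain a closed form for the small-step reach above the threshold when waiting tokens use fresh noise.

# Supplementary Material

## A Proof of Lemma 1

**Notation and standard facts.** For $s>0$, the posterior at $y$ is proportional to $e^{\langle y,x\rangle-s\|x\|^2/2}p_c(dx)$ and has all moments. Hence $F^c$ is smooth and positive, $\nabla M^c_s$ is the posterior covariance, and $\partial_sF^c+\frac12\operatorname{tr}\nabla^2F^c=0$. For an Itô process $Y$ with identity diffusion matrix, Itô's formula gives
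$$d\log F^c_s(Y_s)=\langle M^c_s(Y_s),dY_s\rangle-\tfrac12\|M^c_s(Y_s)\|^2ds.\tag{5}$$

We also use the innovation theorem [21]. Let $X$ be integrable and independent of a Brownian motion $W$, and put $Y_s=y+(s-s')X+W_{s-s'}$ for $s\ge s'$. Then
$$Y_s-y-\int_{s'}^s\mathbb E[X\mid Y_u,\ u\le v]\,dv$$
is a Brownian motion for the filtration of $Y$.

If $X$ follows the $p_c$-posterior at $(s',y)$, Bayes' rule identifies the integrand with $M^c_v(Y_v)$. So for every $s'>0$ and every $y$, this process satisfies
$$dY_s=M^c_s(Y_s)\,ds+dB_s,\qquad Y_{s'}=y,\qquad Y_s/s\to X\ \text{ a.s.}\tag{6}$$

**Step 1: existence and uniqueness.** Choose $R$ with $p_c(\|x\|\le R)\ge\frac12$. Jensen's inequality under the posterior gives
$$\exp\Big(\frac s2\,\mathbb E\big[\|x-y/s\|^2\mid y\big]\Big)\le\Big(\int e^{-s\|x-y/s\|^2/2}p_c(dx)\Big)^{-1}\le2e^{s(R+\|y\|/s)^2/2}.$$
Thus $M^c_s$ has linear growth in $y$, uniformly for $s$ in compact subsets of $(0,\infty)$. It is also locally Lipschitz. For each continuous reference path, (2) is therefore an ordinary differential equation with a unique global solution, and this solution is adapted. The same argument, applied to $Y-B$, shows that the equation in (6) determines $Y$ from $y$ and $B$.

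**Step 2: the log-odds.** Condition on $\mathcal F_{s_{\rm in}}$ and apply (6) to the source. This gives $dY^{\rm src}=M^{\rm src}(Y^{\rm src})ds+dB$. Since $M^{\rm tar}(Y^{\rm tar})=M^{\rm src}(Y^{\rm tar})+q\delta$, adding (2) yields
$$dY^{\rm tar}=\Big[M^{\rm src}(Y^{\rm tar})+qA\delta+(I-A)\big(M^{\rm src}(Y^{\rm src})-M^{\rm src}(Y^{\rm tar})\big)\Big]ds+dB.$$
By (5),
$$dL=\big\langle\delta,\,dY^{\rm tar}-M^{\rm src}(Y^{\rm tar})\,ds\big\rangle-\tfrac12\|\delta\|^2ds.$$
Substituting the first display into the second proves (3). ∎

## B Proofs of Theorem 1 and Corollary 1

### B.1 Posterior transfer and start time

**Part (i).** For $s\ge s_{\rm out}$, the target copy solves $dY^{\rm tar}=M^{\rm tar}(Y^{\rm tar})ds+dB$. The increments of $B$ after $s_{\rm out}$ are independent of $\mathcal F_{s_{\rm out}}$. By uniqueness, the conditional law of the target copy is that of (6) with $c={\rm tar}$. This proves the existence and the conditional law of the output. Averaging $q(x)$ over the posterior gives
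$$P_{\rm reach}=\mathbb E\,q_{s_{\rm out}}.\tag{7}$$
For a common start, $Y^{\rm tar}_{s_{\rm out}}=Y^{\rm src}_{s_{\rm out}}$, so (7) equals $\Psi_1(\tau)$.

**Part (iii).** We follow the Jensen argument of [1]. The likelihood ratio $\Lambda_s=(F^{\rm new}_s/F^{\rm src}_s)(Y^{\rm src}_s)$ is a martingale with mean one, and
$$\Psi_\rho(\tau)=\mathbb E\big[1-(1+e^\ell\Lambda_{s(\tau)})^{-(2\rho-1)_+}\big].$$
This vanishes for $\rho\le\frac12$. For $\rho>\frac12$, the integrand is strictly concave in $\Lambda$.

Let $s<s'$. The continuous function $F^{\rm new}_{s'}/F^{\rm src}_{s'}$ is nonconstant, because Gaussian convolution is injective. The law of $Y^{\rm src}_{s'}$ given $\mathcal F_s$ has a positive density. Conditional Jensen's inequality is therefore strict, which proves strict monotonicity.

As $\tau\uparrow1$, both noised components converge to $\mathcal N(0,I)$ in total variation, by dominated convergence over $x$. Hence $\Lambda_{s(\tau)}\to1$ in $L^1$, and the limit follows. ∎

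### B.2 The reach law

Throughout, $C$ denotes an absolute constant. Put $q_{\rm in}=q_{s_{\rm in}}$. Jensen's inequality gives
$$\mathbb E\log\frac1{1-q_{\rm in}}=\mathbb E\log(1+e^\ell\Lambda_{s_{\rm in}})\le\log\frac1{1-\pi}.$$
Consequently, for all $\beta,\beta'\ge0$,
$$\big|\mathbb E(1-q_{\rm in})^\beta-\mathbb E(1-q_{\rm in})^{\beta'}\big|\le|\beta-\beta'|\log\tfrac1{1-\pi}.\tag{8}$$

Set $\eta=2\sqrt{\log\lambda/\lambda}$. We may assume $\eta\le\frac12$, since otherwise $\mathcal E\ge1$ for a suitable constant.

**Step 1: a scalar comparison process.** Take parameters with
$$\tfrac12\le\alpha\le\tfrac32,\qquad\beta\ge\eta,\qquad\alpha+\beta\le2.\tag{9}$$
For $l\in\mathbb R$, write $u=\mathrm{sig}(l)$ and define
$$\mu(l)=\tfrac12\big(\beta u-\alpha(1-u)\big),\qquad H(l)=u^{\alpha/2}(1-u)^{\beta/2},\qquad S(l)=I_u(\alpha,\beta).$$
Here $I_u(\alpha,\beta)$ is the distribution function of the $\mathrm{Beta}(\alpha,\beta)$ law. Let $\tilde L$ solve
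$$d\tilde L_s=\mu(\tilde L_s)\|\delta_s\|^2ds+\langle\delta_s,dB_s\rangle,\qquad\tilde L_{s_{\rm in}}=L_{s_{\rm in}}.$$
The function $\mu$ is bounded and Lipschitz, so this equation has a unique pathwise solution.

We have $H'=-\mu H$, and $S'$ is proportional to $H^2$. Therefore
$$\tfrac12S''+\mu S'=0,\qquad\tfrac12H''+\mu H'=-\tfrac12(\mu^2+\mu')H.$$
By (9), $4\alpha\beta\le(\alpha+\beta)^2\le2(\alpha+\beta)$. It follows that
$$4(\mu^2+\mu')=\big(\alpha(1-u)-\beta u\big)^2+2(\alpha+\beta)u(1-u)\ge\big(\alpha(1-u)+\beta u\big)^2\ge\eta^2.$$
By Itô's formula, $S(\tilde L_s)$ is a bounded martingale. Also,
$$H(\tilde L_s)\exp\Big(\frac{\eta^2}8\int_{s_{\rm in}}^s\|\delta_v\|^2dv\Big)$$
is a nonnegative local supermartingale, hence a supermartingale, with initial value at most one. We conclude that
$$\mathbb E\,S(\tilde L_{s_{\rm out}})=\mathbb E\,I_{q_{\rm in}}(\alpha,\beta),\qquad\mathbb E\big[H(\tilde L_{s_{\rm out}})\mathbf 1_G\big]\le e^{-\eta^2\lambda/8}=\lambda^{-1/2}.\tag{10}$$

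**Step 2: two Beta estimates.** Under (9), the normalizing integral $\int_0^1x^{\alpha-1}(1-x)^{\beta-1}dx$ is at least $1/(C\beta)$, as one sees by restricting it to $[\frac12,1]$. Thus $I_u\le Cu^\alpha$ for $u\le\frac12$, and $1-I_u\le C(1-u)^\beta$ for $u\ge\frac12$. Moreover $u\le u^{\alpha/2}$ and $1-u\le(1-u)^{\beta/2}$. Treating the two ranges of $u$ separately gives
$$|\mathrm{sig}(l)-S(l)|\le C\,H(l).\tag{11}$$

Next, for $V\sim\mathrm{Beta}(\alpha,\beta)$,
$$\partial_\alpha I_u=\mathrm{Cov}(\mathbf 1_{V\le u},\log V),\qquad \mathrm{Var}(\log V)=\sum_{n\ge0}\Big[\frac1{(\alpha+n)^2}-\frac1{(\alpha+\beta+n)^2}\Big]\le5.$$
Since $I_u(1,\beta)=1-(1-u)^\beta$, the Cauchy–Schwarz inequality gives
$$\big|I_u(\alpha,\beta)-1+(1-u)^\beta\big|\le C|\alpha-1|.\tag{12}$$

Combining (10)–(12), and using $0\le S\le1$, we obtain
$$-\mathcal E_0-\mathbb P(G^c)\le\mathbb E\big[\mathrm{sig}(\tilde L_{s_{\rm out}})\mathbf 1_G\big]-\mathbb E\big[1-(1-q_{\rm in})^\beta\big]\le\mathcal E_0,\tag{13}$$
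where $\mathcal E_0=C(|\alpha-1|+\lambda^{-1/2})$.

**Step 3: the upper bound.** Choose $\alpha=1-2\epsilon$ and $\beta=\max\{2\rho_+-1+2\epsilon,\ \eta\}$. These satisfy (9), and
$$\mu(l)\ge\rho_+\mathrm{sig}(l)-\tfrac12+\epsilon.$$
The noise cancels in $L-\tilde L$. On $G$, equation (3) gives, for almost every $s\in[s_{\rm in},s_{\rm out}]$,
$$\frac d{ds}(L-\tilde L)\le\big(\mu(L)-\mu(\tilde L)\big)\|\delta\|^2.$$
Gronwall's inequality for $(L-\tilde L)_+$ shows that $L_{s_{\rm out}}\le\tilde L_{s_{\rm out}}$ on $G$. By (7),
$$P_{\rm reach}\le\mathbb E\big[\mathrm{sig}(\tilde L_{s_{\rm out}})\mathbf 1_G\big]+\mathbb P(G^c).$$
Now apply (13), and then (8) with $|\beta-(2\rho_+-1)_+|\le2\epsilon+\eta$.

**Step 4: the lower bound.** Choose $\alpha=1+2\epsilon$ and $\beta=2\rho_--1-2\epsilon$. If $\beta<\eta$, then (8) gives $\Psi_{\rho_-}(\tau_{\rm in})\le(2\epsilon+\eta)\log\frac1{1-\pi}\le\mathcal E$, and the bound is trivial.

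Otherwise (9) holds, and $\mu(l)=\rho_-\mathrm{sig}(l)-\frac12-\epsilon$. The comparison of Step 3 now gives $L_{s_{\rm out}}\ge\tilde L_{s_{\rm out}}$ on $G$. Hence $P_{\rm reach}\ge\mathbb E[\mathrm{sig}(\tilde L_{s_{\rm out}})\mathbf 1_G]$. Applying (13) and (8) completes the proof of Theorem 1(ii). ∎

### B.3 Proof of Corollary 1

We may assume $\kappa\le\frac1{10}$. We claim that, on $[s_{\rm in},s_{\rm out}]$,
$$\|\delta_s-m\|\le\kappa\|m\|,\qquad\|M^{\rm src}_s(Y^{\rm src}_s)-M^{\rm src}_s(Y^{\rm tar}_s)\|\le\tfrac32\kappa\|m\|.\tag{14}$$

In case (b), each posterior mean lies in the ball that supports its law. This gives (14).

In case (a), $M^{\rm src}_s$ is $\sigma^2$-Lipschitz, and translation gives $M^{\rm new}_s(y)=m+M^{\rm src}_s(y-sm)$. The first bound follows. By (2),
$$\|U_s'\|\le\sigma^2\|U_s\|+(1+\kappa)\|m\|.$$
Gronwall's inequality gives $\sigma^2\|U_s\|\le\kappa e^\kappa(1+\kappa)\|m\|$, which proves the second bound.

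By (14), the unit vectors along $\delta_s$ and $m$ differ by at most $2\kappa$. Hence $|\rho_s-\rho|\le4\kappa$. Also $|\chi_s|\le2\kappa$ and $\int_{s_{\rm in}}^{s_{\rm out}}\|\delta_s\|^2ds\ge\lambda/2$.

Apply Theorem 1(ii) with $\rho_\pm=\rho\pm4\kappa$ clipped to $[0,1]$, with $\epsilon=2\kappa$, and with $\lambda/2$ in place of $\lambda$. The event $G$ then has probability one. Finally, (8) replaces $\Psi_{\rho_\pm}$ by $\Psi_\rho$ at a cost of at most $C_\pi\kappa$. ∎

## C Proof of Theorem 2

**The recursion.** Let $q_k$ be the posterior probability of the new label at the target input of step $k$, and let $q_N=q(X^{\rm tar})$. For $\Sigma=\sigma^2I$, we have $\Delta_k=(\sigma^2s_kE_k+q_km)/(1+\sigma^2s_k)$. Therefore $E_{k,i}=c_{k,i}m_i$, where $c_{0,i}=0$ and
$$c_{k+1,i}=c_{k,i}+\frac{\theta_{k,i}}{1+\sigma^2s_k}(q_k-c_{k,i})\in[0,1].\tag{15}$$
Put $u_k=\langle m,E_k\rangle/\|m\|^2$ and $\lambda_k=s_k\|m\|^2/(1+\sigma^2s_k)$, with $\lambda_N=\|m\|^2/\sigma^2$. The Gaussian log-likelihood ratio is affine, so
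$$q_k=\mathrm{sig}\big(\ell+\lambda_k(u_k-\tfrac12)+\sqrt{\lambda_k}\,\xi_k\big).\tag{16}$$
Here $\xi_k$ is the standardized projection of $Z_k$ onto $m$. Each $Z_k$ has the noised source law, so $\xi_k\sim\mathcal N(0,1)$. We need no independence across steps.

**Below one half.** For indices with $s_k\ge s_{\rm out}$, define
$$\bar q_k=\mathrm{sig}\big(\ell-\gamma\lambda_k/2+\sqrt{\lambda_k}\,\xi_k\big).$$
The inequality $\mathrm{sig}(x)\le e^{\gamma x/2}$ gives $\mathbb E\bar q_k\le e^{\gamma\ell/2-\gamma^2\lambda_k/8}$. Let
$$T=\sum_{k<N:\ s_k\ge s_{\rm out}}\frac{1-s_k/s_{k+1}}{1+\sigma^2s_k}\,\bar q_k=\frac1{\|m\|^2}\sum_{k<N:\ s_k\ge s_{\rm out}}\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\lambda_k\bar q_k.$$

We claim that $T\le\gamma/2$ implies $u_n\le\frac12-\frac\gamma2$ for every $n$, and we argue by induction on $n$. The early coordinates contribute at most $\rho$ to $u_n$. The other coordinates move only at steps with $s_k\ge s_{\rm out}$. At such a step $k<n$, the induction hypothesis and (16) give $q_k\le\bar q_k$. Both update rules satisfy $\theta_{k,i}\le1-s_k/s_{k+1}$. So (15) yields $u_n\le\rho+T\le\frac12-\frac\gamma2$, as claimed.

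In particular, $q_N\le\bar q_N$ whenever $T\le\gamma/2$.

Let $K=e^{\gamma\ell/2-\gamma^2\lambda_{\rm out}/8}$. The function $\lambda e^{-\gamma^2\lambda/8}$ decreases for $\lambda\ge8/\gamma^2$. Bounding it by its value at $\lambda_{\rm out}$ and telescoping gives
$$\mathbb ET\le\frac{\lambda_{\rm out}K}{s_{\rm out}\|m\|^2}\le K.$$
By Markov's inequality,
$$P_{\rm reach}\le\mathbb E\bar q_N+\mathbb P(T>\gamma/2)\le(1+2/\gamma)K.$$

**Sharpness.** At $t_0=1$ we have $s_0=0$ and $q_0=\pi$, so (15) gives $u_1=\pi\rho>\frac12$. For each $k\ge1$, $\lambda_k\to\infty$ as $\|m\|\to\infty$.

Suppose $u_k\ge\pi\rho-o_{\mathbb P}(1)$. Then (16) gives $q_k\to1$ in probability. For $k<N$, (15) gives $u_{k+1}\ge u_k-(1-q_k)$, so the same lower bound holds at step $k+1$. Induction over the fixed grid shows that $q_N\to1$ in probability. ∎

## D Proofs for Section 4.2

### D.1 Proof of Theorem 3

We use the FKG inequality for densities [18]. Under an $\mathrm{MTP}_2$ density, any two nondecreasing functions have nonnegative covariance whenever that covariance exists.

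**Sufficiency.** The Gaussian likelihood is a product over coordinates, so every target posterior is $\mathrm{MTP}_2$. For $0<t<1$, FKG gives
$$\partial_{z_j}\hat x_{{\rm tar},i}(z,t)=\frac{1-t}{t^2}\,\mathrm{Cov}_{\rm tar}(x_i,x_j\mid z)\ge0.$$
At $t=1$ the estimate is constant in $z$.

The function $f=p_{\rm src}/p_{\rm tar}$ is nonincreasing. A second use of FKG gives
$$\hat x_{{\rm src},i}(z,t)=\frac{\mathbb E_{\rm tar}[x_if(x)\mid z]}{\mathbb E_{\rm tar}[f(x)\mid z]}\le\hat x_{{\rm tar},i}(z,t).$$
So $\Delta_k$ is nondecreasing in $E_k$, and it is nonnegative when $E_k\ge0$.

Let $E$ and $E'$ be the runs with start times $\tau\le\tau'$, and suppose $0\le E_k\le E'_k$. There are three cases for a coordinate.

- If it is active in both runs, (1) preserves the order and the sign, because $\theta_{k,i}\in[0,1]$.
- If it is active only under $\tau'$, it stays zero in the first run and nonnegative in the second.
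- If it waits in both runs, it stays zero in both.

Induction proves (4). In the mixture model, $q=1-(1-\pi)f$ is nondecreasing, which gives the last claim of (i).

**Necessity.** We use Tweedie's formula
$$\hat x_c(z,t)=\frac{z+t^2\nabla\log p_{c,t}(z)}{1-t}.$$
We also use that $p_{c,t}\to p_c$ pointwise as $t\downarrow0$, which holds for continuous densities.

First take the grid $\{t,0\}$ with $t<1$. Compare $\tau=0$, under which no coordinate starts, with $\tau'=(t,\dots,t)$. Then (4) gives $\hat x_{\rm tar}(z,t)\ge\hat x_{\rm src}(z,t)$ for every $z$. Hence $p_{{\rm tar},t}/p_{{\rm src},t}$ is nondecreasing, and so is its limit $p_{\rm tar}/p_{\rm src}$.

Next fix $j$. The clean ratio depends on coordinate $j$, so the noisy ratio does too for all sufficiently small $t$. For each such $t$ there is a point $z^*$ with $(\hat x_{\rm tar}-\hat x_{\rm src})_j(z^*,t)>0$.

Take the grid $\{t_0,t,0\}$, with reference $z^*$ at $t_0$ and an arbitrary reference $z$ at $t$. Compare the common start $t$ with the schedule that starts coordinate $j$ at $t_0$ and the others at $t$. For $t_0$ close to $t$, the latter has displacement $\zeta e_j$ at time $t$, where $\zeta>0$ and $\zeta\to0$ as $t_0\downarrow t$. The last step has $\theta=1$, so (4) gives
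$$\hat x_{\rm tar}(z+\zeta e_j,t)\ge\hat x_{\rm tar}(z,t).$$

Letting $t_0\downarrow t$ shows that $\partial_i\partial_j\log p_{{\rm tar},t}\ge0$ for $i\ne j$. This holds for every $j$ once $t$ is small enough. Integrating these mixed derivatives shows that $p_{{\rm tar},t}$ is $\mathrm{MTP}_2$. The defining inequality passes to the pointwise limit $p_{\rm tar}$. ∎

### D.2 Proof of Corollary 2

With a common start and a common rule, $\theta_k$ is a scalar, so (1) commutes with orthogonal changes of basis. Choose an eigenbasis of $\Sigma$ in which $m\ge0$. In this basis $p_{\rm src}$ is a product density, and for some constant $c$,
$$\frac{p_{\rm tar}}{p_{\rm src}}(x)=1-\pi+\pi e^{\langle\Sigma^{-1}m,x\rangle-c}.$$
The logarithm of this ratio is a convex increasing function of a linear form with nonnegative coefficients. It is therefore nondecreasing and has nonnegative mixed derivatives. So $p_{\rm tar}$ is $\mathrm{MTP}_2$, and Theorem 3(i) applies.

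For diagonal $\Sigma$, only coordinate reflections are needed. These preserve coordinatewise start times and update rules. ∎

### D.3 Proof of Proposition 1

In the Gaussian model, $M^{\rm src}_s$ is affine with Jacobian $\Sigma_s=\Sigma(I+s\Sigma)^{-1}$. Also $\delta_s=(I+s\Sigma)^{-1}m$, so $\delta_s'=-\Sigma_s\delta_s$ and $\int_0^\infty\|\delta_s\|^2ds<\infty$.

Let $L^{\rm src}_s$ be the log-odds at the source copy, and put $V_s=\langle\delta_s,U_s\rangle$. The log-odds are affine in $y$ with gradient $\delta_s$, so $L_s=L^{\rm src}_s+V_s$.

At a state with log-odds $l$, let $q_\varnothing(l)$ be the probability of the new label under $p_\varnothing$. This function is Lipschitz, and $0\le q_\varnothing\le\mathrm{sig}$. The guided equation is $U'=\Sigma_sU+\Gamma_s(V)\delta_s$, where
$$\Gamma_s(V)=w_{\rm tar}\,\mathrm{sig}(L^{\rm src}_s+V)-(w_{\rm tar}-1)\,q_\varnothing(L^{\rm src}_s+V)+(w_{\rm src}-1)\,q_\varnothing(L^{\rm src}_s).$$
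The function $\Gamma_s$ is positive. It is also bounded and Lipschitz, uniformly in $s$.

The derivative of $(I+s\Sigma)^{-1}U_s$ is $\Gamma_s(V_s)(I+s\Sigma)^{-2}m$, which is integrable. So $U_s/s$ converges. On the almost sure event $W_s/s\to0$, the output exists for every $\tau$, and its log-odds exceed those of the source by $V_\infty$.

Finally, $V$ solves the scalar equation
$$V'=\Gamma_s(V)\|\delta_s\|^2.$$
The run that starts earlier has $V>0$ when the later run starts at $V=0$. After that, the gap between the runs is at least its initial value times $\exp\big(-\mathrm{Lip}(\Gamma)\int_0^\infty\|\delta_s\|^2ds\big)$. It is therefore still positive at $s=\infty$. ∎

### D.4 Proof of Proposition 2

The common start gives $P_{\rm reach}=\pi$ by (7).

In the delayed run, $U_2=0$ on $[0,h]$, where numerical subscripts now denote coordinates. By (3) and Itô's formula, the drift of $q$ is
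$$q(1-q)\big((\rho_s-1)q+\chi_s\big)\|\delta\|^2=-q(1-q)\,\delta_2\big(q\delta_2+(\Sigma_s)_{21}U_1\big).\tag{17}$$

Uniformly on $[0,h]$, we have
$$\delta_1=1+O(h),\qquad\delta_2=\tfrac h8-\tfrac s2+O(h^2),\qquad(\Sigma_s)_{21}=\tfrac12+O(h).$$
The equation $U_1'=(\Sigma_s)_{11}U_1+q\delta_1$ gives $U_1=\int_0^sq_v\,dv+O(h^2)$. All of these error bounds are deterministic.

The drift and the diffusion coefficient of $q$ are bounded, so $\mathbb E|q_s-\pi|=O(\sqrt h)$. It follows that
$$\mathbb E\,\Big|q\delta_2+(\Sigma_s)_{21}U_1-\frac{\pi h}8\Big|=O(h^{3/2}).$$
Integrating (17) and using (7), we obtain
$$P_{\rm reach}-\pi=-\pi(1-\pi)\,\frac{\pi h}8\int_0^h\Big(\frac h8-\frac s2\Big)ds+O(h^{7/2})=\frac{\pi^2(1-\pi)}{64}\,h^3+O(h^{7/2}).$$
∎
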